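# Asynchronous ADMM via a Data Exchange Server with Heavy-Tailed Round Trips

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the asynchronous ADMM of Pan and Cannon, a data exchange server repeats the last message of an absent agent, and the multipliers keep integrating the residual until that agent returns. Convergence is known for bounded round-trip times. We ask which statistic of an unbounded round-trip time determines the admissible penalty. We consider convex problems with a saddle point, solvable local updates and strongly convex consensus costs. Suppose that, given the lengths of all earlier round trips, each round trip has a moment of order $\alpha>1$ of at most $B$. Then the consensus variables and multipliers converge almost surely for every constant penalty up to $cB^{-1/(\alpha-1)}$ times the strong convexity modulus, where $c$ depends only on $\alpha$ and the number of agents. This covers delays of infinite variance. The order in $B$ is sharp, and the moment exponent one is critical: a bound on the mean alone certifies no positive penalty, and one law with all moments below one finite defeats every penalty on some scalar problem.**

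## I. Introduction

The alternating direction method of multipliers (ADMM) lets agents solve a coupled convex problem by exchanging only the variables they share [1]. Pan and Cannon [2] made it asynchronous by means of a server that records and forwards messages but performs no computation. When an agent does not report during a clock cycle, the server duplicates its previous record. Both ends of each edge can therefore reconstruct the same multiplier.

As a consequence, an agent that is away for $T$ cycles has its last message added to the multipliers $T$ times. The analysis in [2] controls this accumulation through a hard bound on $T$, and requires a penalty of the order of the inverse square of that bound. The numerical section of [2] also reports the same formula evaluated at the expected delays. This raises a question. Can the hard bound be replaced by the mean, and if not, how much must be known about the tail of the round-trip time?

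### A. Related Work

The asynchronous ADMM algorithms of [2], [3] are analysed under bounded delays. In dual variables the iteration of [2] resembles the incremental aggregated gradient method, whose standard constant-step analysis also assumes a delay bound [4], [5].

Results for unbounded random delays are usually stated in terms of the staleness of the data. Hannah and Yin [6] obtain almost sure convergence of a constant-step fixed-point method when the staleness is i.i.d. and its tail probabilities satisfy $\sum_l(lP_l)^{1/2}<\infty$. For power laws this requires a tail exponent above three, as does the analysis of coordinate descent in [7]. The analysis of stochastic gradient descent in [8] requires a second moment. Redder, Ramaswamy and Karl [9] allow any positive moment, but they use vanishing step sizes and a stability condition on the dynamics at infinity.

For a renewal process the stationary staleness has one moment fewer than the round-trip time. It is also correlated with the iterates. When the round-trip time has infinite variance, the staleness has infinite mean, which is outside the range of [6]–[8].

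Methods such as [10], [11] tolerate unbounded delays with constant steps. They use a computing coordinator, and they do not reapply a stale increment in every cycle. Our subject is the iteration of [2] without modification.

### B. Contribution

For strongly convex consensus costs, we prove that any conditional moment of order $\alpha>1$ suffices for almost sure convergence with a constant penalty (Theorem 1). All agents may have heavy-tailed delays, and their absences may overlap. We need no smoothness, error bound, bounded constraint set or uniqueness of multipliers. We then show that the dependence of the penalty on the moment bound has the best possible order, and that the theorem fails for $\alpha\le1$ (Theorem 2).

The proof uses a Lyapunov function for the $p$-th power of the residual, with $1<p<2$. It is built from the classical Lipschitz envelopes of a convex function [12, Ch. 9], integrated over the truncation level as in real interpolation [13]. The last step is a standard quasi-Fejér argument [14].

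Section II states the problem and the algorithm. Section III gives the convergence theorem, Section IV the counterexamples, and Section V the conclusions. The proofs are in the Appendix.

### C. Notation

The norm is Euclidean, $\|x\|_Q^2=x^\intercal Qx$, and $\psi^*$ is the convex conjugate of $\psi$. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbb 1_A]$. The running average of a sequence is $\bar x^K=\frac1K\sum_{k=1}^Kx^k$.

## II. Problem Statement

### A. Optimisation with Local Consensus

Let $(U,V,E)$ be a bipartite graph with $n=|U|+|V|$ agents. Agent $a$ has a private variable $y_a$ and a vector $x_a$ of consensus variables, where $x_i=\{z_{ij}\}_{j\in\mathcal N_i}$ for $i\in U$ and $x_j=\{w_{ij}\}_{i\in\mathcal N_j}$ for $j\in V$. The problem is

$$
\begin{aligned}
\min\quad&\sum_{a\in U\cup V}f_a(y_a)+\sum_{(i,j)\in E}\big(F_{ij}(z_{ij})+G_{ij}(w_{ij})\big)\\
\text{s.t.}\quad&z_{ij}=w_{ij}\ \ \forall(i,j)\in E,\qquad (y_a,x_a)\in\mathcal C_a\ \ \forall a .
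\end{aligned}\tag{1}
$$

Its optimal value is denoted by $\mathrm{obj}^*$.

### B. The Asynchronous Iteration

Each agent contacts the server in an increasing sequence of clock cycles. The interval between two consecutive contacts is a *round trip*. At a contact in cycle $r$, the agent's pending message becomes its record. The agent then computes the message that it will deliver at its next contact. For $i\in U$ and $j\in V$ respectively, this message minimises

$$f_i(y_i)+\sum_{j\in\mathcal N_i}\Big(F_{ij}(z_{ij})+\langle\lambda_{ij}^{r},z_{ij}\rangle+\tfrac12\|z_{ij}-w_{ij}^r\|_{\Theta_{ij}}^2\Big),\tag{2a}$$

$$f_j(y_j)+\sum_{i\in\mathcal N_j}\Big(G_{ij}(w_{ij})-\langle\lambda_{ij}^{r-1},w_{ij}\rangle+\tfrac12\|z_{ij}^r-w_{ij}\|_{\Theta_{ij}}^2\Big)\tag{2b}$$

over the local constraint set. The records $z^k,w^k$ of the other agents are unchanged. In every cycle,

$$\lambda_{ij}^k=\lambda_{ij}^{k-1}+\Theta_{ij}(z_{ij}^k-w_{ij}^k).\tag{3}$$

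This is Algorithm 5 of [2]. We start after a warm-up: all agents are in contact in cycle 0, their records are outputs of (2) for arbitrary fixed inputs, and $\lambda^{-1}$ is an arbitrary fixed vector. We write $\mathrm{obj}^k$ for the objective of (1) at the records of cycle $k$, including the private variables computed with them.

**Assumption 1.**

(a) *The functions $f_a,F_{ij},G_{ij}$ are real-valued and convex, and the sets $\mathcal C_a$ are convex.*

(b) *The Lagrangian obtained by dualising $z_{ij}=w_{ij}$ has a saddle point, and the updates (2) have minimisers for all inputs.*

(c) *Both $F_{ij}-\frac12\|\cdot\|^2_{\Sigma_{ij}}$ and $G_{ij}-\frac12\|\cdot\|^2_{\Sigma_{ij}}$ are convex, with $\Sigma_{ij}\succ0$.*

These are the conditions that [2] places on the problem when every agent can be delayed. They imply that the optimal consensus vector $z^*=w^*$ is unique.

## III. Delay Model and Convergence

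Let $\mathcal F_k$ be the $\sigma$-field generated by the lengths of all round trips begun before cycle $k$, whether finished or not.

**Assumption 2.** *For every $k$, the length $T$ of each round trip begun in cycle $k$ satisfies*

$$\mathbb E[T^\alpha\mid\mathcal F_k]\le B.\tag{4}$$

This holds, for example, when the agents follow independent renewal processes with $\mathbb E[T^\alpha]\le B$. Round trips begun in the same cycle may be arbitrarily dependent.

**Theorem 1.** *For every $\alpha>1$ and $n\ge2$ there is a constant $c=c(n,\alpha)>0$ with the following property. Let Assumptions 1 and 2 hold, and let*

$$0\prec\Theta_{ij}\preceq c\,B^{-1/(\alpha-1)}\,\Sigma_{ij}\qquad\forall(i,j)\in E.\tag{5}$$

*Then:*

1) *Almost surely, $z^k$ and $w^k$ converge to $z^*$, $\lambda^k$ converges to an optimal multiplier, and $\mathrm{obj}^k\to\mathrm{obj}^*$.*
2) *$\mathbb E\sum_k\|z^k-w^k\|^p<\infty$ for $p=\frac12\min\{3,\alpha+1\}$.*
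3) *Almost surely, the running averages have residual and objective error $O(1/K)$, with a random constant.*

The proof has three main ingredients.

- An absence of length $T$ can increase the dual objective by an amount of order $T^2$ times the squared residual. This may have infinite expectation. We use a different Lyapunov function, which charges only the $p$-th power of the displacement of the multiplier.
- During an absence, the other agents descend on a convex function in which the absent agent is linearised. Convexity then bounds the displacement in terms of the residuals at the moments when absences begin. The length of an absence is controlled conditionally on such a residual.
- Overlapping absences form chains. These chains are subcritical because long absences occupy only a small fraction of the time.

## IV. Counterexamples and Comparison

Consider one edge $(i,j)$ with scalar variables, no private variables, and

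$$F_{ij}(z)=\tfrac\kappa2z^2,\quad G_{ij}(w)=\tfrac\kappa2w^2,\quad\mathcal C_i=\mathbb R,\quad\mathcal C_j=\{0\},\quad\Theta_{ij}=\theta.\tag{6}$$

Assumption 1 holds with $\Sigma_{ij}=\kappa$. Agent $j$ reports in every cycle, and agent $i$ has i.i.d. round trips distributed as $T$. We take $\lambda^{-1}=1$ and $z^0=-1/(\kappa+\theta)$. We say that the iteration *diverges* if, almost surely, both $\lambda^K$ and $\bar z^K-\bar w^K$ are unbounded.

**Theorem 2.** *The following hold for problem (6).*

1) *For every $\alpha>1$ there is a constant $C_\alpha$ such that, for all sufficiently large $B$, the iteration diverges for some law with $\mathbb E[T^\alpha]\le B$ and some $\theta/\kappa\le C_\alpha B^{-1/(\alpha-1)}$.*
2) *For every $\gamma>0$, the iteration diverges for some bounded law with $\mathbb E[T]=49$ and some $\theta/\kappa\le\gamma$.*
3) *There is a single law, with $\mathbb E[T^\alpha]<\infty$ for all $0<\alpha<1$, such that for every $\theta>0$ the iteration diverges for arbitrarily large values of $\kappa$.*

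For fixed $n$ and $\alpha>1$, the largest ratio of penalty to modulus that Assumption 2 can guarantee is therefore of exact order $B^{-1/(\alpha-1)}$ as $B\to\infty$. By part 2), no convergence condition can be obtained by substituting mean delays into a formula.

For comparison with [2], let each round trip last $L$ cycles with probability $L^{-\alpha}$, and one cycle otherwise. Conditions (21)–(22) of [2] require a penalty of order $L^{-2}$. Theorem 1 applies with $B=2$, so it admits a penalty that is independent of $L$.

## V. Conclusion

With strongly convex consensus costs, ADMM via a data exchange server needs neither a bound on the delays nor a finite delay variance. Any conditional moment above the first gives a constant penalty for which it converges almost surely, while a bound on the mean does not.

Two questions remain. We have not decided whether each fixed law with a finite mean, but no higher moment, admits some positive penalty depending on the whole law. We have also not determined the best dependence of $c(n,\alpha)$ on $n$.

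## Appendix: Convergence Analysis

**Lemma 1.** *Let $\psi$ be convex with a Lipschitz gradient, and let $1<p<2$. There is a differentiable convex function $\Phi$ such that, at every point,*

$$\|\nabla\Phi\|\le\Big(\frac1{p-1}+\frac1{2-p}\Big)\|\nabla\psi\|^{p-1},\qquad\langle\nabla\Phi,\nabla\psi\rangle\ge\|\nabla\psi\|^p.\tag{7}$$

*Proof:* Let $r_0=\inf\|\nabla\psi\|$. For $r>r_0$ define

$$\psi^r(\lambda)=\max_{\|g\|\le r}\ \langle g,\lambda\rangle-\psi^*(g).$$

Since $\psi^*$ is closed and strongly convex, the maximiser $g_r$ is unique and equals $\nabla\psi^r(\lambda)$. Put $g=\nabla\psi(\lambda)$ and $\rho=\|g\|$.

If $r\ge\rho$, then $g_r=g$. If $r<\rho$, the maximand increases strictly along the segment from $g_r$ to $g$. That segment must leave the ball immediately, so $\langle g_r,g-g_r\rangle\ge0$. In both cases $\|g_r\|\le\min\{r,\rho\}$ and $\langle g_r,g\rangle\ge0$.

Define

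$$\Phi(\lambda)=\int_{r_0}^\infty r^{p-3}\big(\psi^r(\lambda)-\psi^r(0)\big)\,dr .$$

The bound on $\|g_r\|$ justifies differentiation under the integral and gives the first inequality in (7). Keeping only $r\ge\rho$ gives $\langle\nabla\Phi,g\rangle\ge\rho^p/(2-p)\ge\rho^p$. ∎

*Proof of Theorem 1:* Let $p$ be as in the theorem, and let $q=2p-1=\min\{2,\alpha\}$. Throughout, $C$ denotes constants that depend only on $n$ and $\alpha$. We choose a small $\varepsilon=\varepsilon(n,\alpha)\le1/8$ in Parts 4 and 5, and set

$$\tau=\big\lceil(B/\varepsilon)^{1/(\alpha-1)}\big\rceil,\qquad c=\tfrac12\varepsilon^{\alpha/(\alpha-1)},\qquad\gamma=cB^{-1/(\alpha-1)}.$$

Since $B\ge1$, we have $B\tau^{1-\alpha}\le\varepsilon$ and $\gamma\tau\le\varepsilon$.

**Part 0: dual form and definitions.** Rescale the consensus variables by $\Theta_{ij}^{1/2}$ and the multipliers by $\Theta_{ij}^{-1/2}$, so that $\Theta_{ij}=I$. Let $h_a(x_a)$ be the cost of agent $a$, minimised over feasible $y_a$. It is proper and $(1/\gamma)$-strongly convex.

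Let $\lambda_a$ collect the multipliers on the edges of $a$. Taking the minus sign on $U$ and the plus sign on $V$, define $\varphi_a(\lambda)=h_a^*(\mp\lambda_a)$, and let $g_a^k$ be $\mp x_a^k$ padded with zeros. Each $\varphi_a$ is convex with a $\gamma$-Lipschitz gradient. The sum $\varphi=\sum_a\varphi_a$ attains its minimum $\varphi_{\min}=-\mathrm{obj}^*$ exactly at the optimal multipliers. Equation (3) becomes

$$d_k:=\lambda^k-\lambda^{k-1}=-\sum_ag_a^k,\qquad v_k:=\|d_k\|.$$

By the optimality conditions of (2), the message $g^+$ computed at a contact $r$ equals $\nabla\varphi_a(\nu)$, where

$$\nu=\lambda^r+d_r-(g^+-g_a^r)\ \text{ on }U,\qquad\nu=\lambda^r-(g^+-g_a^r)\ \text{ on }V.$$

Let $\mu_a^k$ and $\nu_a^k$ be these points for the record and for the pending message at the end of cycle $k$. The initial records also have such points. At a contact,

$$\|\nu_a^r-\lambda^r\|\le v_r+\gamma\|\nu_a^r-\mu_a^r\|,\quad\text{so}\quad\|\nu_a^r-\lambda^r\|\le\tfrac87v_r+\tfrac17\|\mu_a^r-\lambda^r\| .$$

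Define the *lag* $\ell_a^k=\|\lambda^k-\mu_a^k\|+2\|\lambda^k-\nu_a^k\|$. Let $r$ be the first contact of $a$ after $k$. Then $\mu_a^r=\nu_a^k$, and hence

$$\ell_a^{k'}\le\ell_a^k+3\|\lambda^{k'}-\lambda^k\|\quad(k\le k'<r),\qquad\ell_a^r\le\tfrac23\ell_a^k+3\|\lambda^r-\lambda^k\|+3v_r.\tag{8}$$

A *stall* $I$ is a round trip longer than $\tau$, with start $s_I$ and end $e_I$. It is *open* at $k$ if $s_I<k<e_I$. Let $S_k$ be the set of stalls open at $k$. An agent is *present* at $k$ if it has no stall in $S_k$. In particular, it is present at the start of its own stall. The quantity

$$u_k=v_k+\tau^{-1}\sum_{a\text{ present at }k}\ell_a^k$$

is $\mathcal F_k$-measurable.

A cycle $s$ is *marked* if a stall starts in it. For marked $s$, let $M_s$ be the length of the longest such stall. Let $H_s$ be the least $h\ge1$ such that no stall started at or after $s$ is open at $s+h$. Then $H_s\ge M_s>\tau$.

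Define the affine function

$$A_k(\lambda)=\sum_a\big(\varphi_a(\mu_a^k)+\langle g_a^k,\lambda-\mu_a^k\rangle\big),\qquad m_k=A_k(\lambda^k).$$

Let $\psi_k$ be the same sum with the term of each present agent replaced by $\varphi_a$. It depends on $k$ only through $S=S_k$, so we also write $\psi_S$. Note that $\psi_\emptyset=\varphi$. Smoothness and $\nabla A_k=-d_k$ give

$$\|\nabla\psi_k(\lambda^k)+d_k\|\le\varepsilon u_k,\qquad\|\nabla\psi_k(\lambda^k)\|\le2u_k,\tag{9a}$$

$$\psi_k(\lambda^k)-m_k\le b_k:=\frac\gamma2\sum_{a\text{ present at }k}(\ell_a^k)^2\le\tau u_k^2,\tag{9b}$$

$$\tfrac12\|\lambda^k-\lambda\|^2-\tfrac12\|\lambda^{k-1}-\lambda\|^2\le A_k(\lambda)-m_k\qquad\forall\lambda.\tag{9c}$$

The *origin* $o_I$ of a stall $I$ is the largest $o\le s_I$ such that every stall in $S_o$ ends after $e_I$. It exists because $S_0=\emptyset$. By maximality, each cycle in $(o_I,s_I]$ has an open stall that ends by $e_I$. Such a stall is not in $S_{o_I}$, so it started at or after $o_I$. The cycles in $(s_I,e_I)$ are covered by $I$ itself. Therefore

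$$o_I\text{ is marked, and }e_I-o_I\le H_{o_I}.\tag{10}$$

Fix a horizon $K$. For stalls with $s_I<K$, put

$$t_I=\min\{e_I,K\},\qquad D_I=\max_{o_I\le k\le t_I}\|\lambda^k-\lambda^{o_I}\|,\qquad X_I=\tau^{1-p}D_I^p .$$

Call $[o,t]$, with $o<t\le K$, a *window* if every stall in $S_o$ ends after $t$. Both $[0,t]$ and $[o_I,t_I]$ are windows.

**Part 1: the lags.** We claim that for every window and each $\beta\in\{p,2\}$,

$$\tau^{1-p}\Big(\frac1\tau\sum_{k=o}^t\sum_{a\text{ present at }k}(\ell_a^k)^\beta\Big)^{p/\beta}\le C\Big(\tau u_o^p+\sum_{k=o+1}^tv_k^p+\sum_{J:\,o<e_J\le t}X_J\Big).\tag{11}$$

An agent that is not present at $o$ contributes nothing. For any other agent $a$, put $r_0=o$, let $r_1<r_2<\cdots$ be its later contacts, and let $L_m=\ell_a^{r_m}$ for $r_m\le t$. Define $Q_m$ as follows.

- If $[r_m,r_{m+1})$ lies in a round trip of length at most $\tau$, let $Q_m$ be the sum of $v_k$ over $r_m<k\le\min\{r_{m+1},t\}$. Then $Q_m^p$ is at most $\tau^{p-1}$ times the corresponding sum of $v_k^p$.
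- Otherwise $r_m$ is the start of a stall $J$, and it is the only cycle of that interval at which $a$ is present. Let $Q_m=2D_J$ if $e_J\le t$, and $Q_m=0$ otherwise.

In either case the interval contains at most $\tau$ cycles up to $t$ at which $a$ is present. By (8), the lag in each of them is at most $L_m+3Q_m$, and $L_{m+1}\le\frac23L_m+3Q_m+3v_{r_{m+1}}$ when $r_{m+1}\le t$. Since $p\le\beta$, Young's convolution inequality gives

$$\Big(\sum_m(L_m+3Q_m)^\beta\Big)^{p/\beta}\le\sum_m(L_m+3Q_m)^p\le C\Big(L_0^p+\sum_mQ_m^p+\sum_{k=o+1}^tv_k^p\Big).$$

Using $L_0\le\tau u_o$ and summing over the agents proves (11).

**Part 2: descent.** Let $\Phi_S$ be the function given by Lemma 1 for $\psi_S$. The gradient of $\Phi_\emptyset$ vanishes at a minimiser of $\varphi$, so $\Delta_0=\Phi_\emptyset(\lambda^0)-\min\Phi_\emptyset$ is finite. We claim that

$$\sum_{k=1}^Kv_k^p\le\Delta_0+C\Big(\varepsilon\sum_{k=0}^Ku_k^p+\sum_{s<K\text{ marked}}\tau u_s^p+\sum_IX_I\Big).\tag{12}$$

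If $S_k=S$, then convexity of $\Phi_S$, (7) and (9a) give

$$\Phi_S(\lambda^{k-1})-\Phi_S(\lambda^k)\ge\langle\nabla\Phi_S(\lambda^k),-d_k\rangle\ge v_k^p-C\varepsilon u_k^p.\tag{13}$$

The gradient of $\psi_S$ is $(n/\tau)$-Lipschitz. Hence (7) and Young's inequality give, for all $\lambda,\lambda'$,

$$|\Phi_S(\lambda')-\Phi_S(\lambda)|\le C\big(\tau\|\nabla\psi_S(\lambda)\|^p+\tau^{1-p}\|\lambda'-\lambda\|^p\big).\tag{14}$$

For each set $S$ that occurs, list the cycles in $[0,K]$ with $S_k=S$ as $k_0<\dots<k_m$, and sum (13) over those with $k\ge1$. The left side telescopes, leaving gap terms and an end term.

*Gap terms.* A gap consists of $s=k_{l-1}$ and $k_l>s+1$, and it contributes $\Phi_S(\lambda^{k_l-1})-\Phi_S(\lambda^s)$. In the cycles strictly between $s$ and $k_l$, the set $S_k$ strictly contains $S$. Thus some stall $I$ with $s_I\ge s$ ends at $k_l$.

Every stall in $S_s=S_{k_l}$ ends after $e_I$. Every cycle in $(s,s_I]$ has an open stall outside $S$, and that stall ends by $e_I$. Hence $o_I=s$. By (9a) and (14), the gap term is at most $C(\tau u_s^p+X_I)$. Different gaps have different $s$ and different $I$.

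*End terms.* For $S=\emptyset$ we have $k_0=0$, and the end term is at most $\Delta_0$. For $S\ne\emptyset$ it is $\Phi_S(\lambda^{k_0-1})-\Phi_S(\lambda^{k_m})$. Let $I$ be a stall in $S$ with the latest start, and put $s=s_I$. Both points lie within $2D_I$ of $\lambda^s$.

Each agent with a stall in $S$ contributes $g_a^s$ to $\nabla\psi_S(\lambda^s)$. The contribution of any other agent differs from $g_a^s$ by at most $\gamma\ell_a^s$. Such an agent is either present at $s$ or has a stall $J\in S_s\setminus S$. In the second case, $s_I<e_J\le k_0<e_I$, and (8) gives $\ell_a^s\le\tau u_{s_J}+6D_J$. Applying (14) twice with $\lambda=\lambda^s$ bounds the end term by

$$C\Big(\tau u_s^p+X_I+\sum_{J\in S_s\setminus S}(\tau u_{s_J}^p+X_J)\Big).$$

Since $S=\{J\in S_{s+1}:e_J>k_0\}$, a given $I$ arises from at most $n$ sets $S$. At most $n$ stalls are open when a given $J$ ends, and at most $n$ stalls start in any cycle. Each summand is therefore counted at most $C$ times, which proves (12).

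**Part 3: displacement during a stall.** For $0\le k\le K$ define

$$Y_k=\sqrt\varepsilon\Big(v_k^p+\sum_{J:\,e_J=k}X_J\Big)+\tau u_k^p\,\mathbb 1_{\{k\text{ marked}\}}+\frac1{\sqrt\varepsilon}\sum_{\substack{s\text{ marked}\\ s<k\le s+H_s}}\Big(\frac{k-s}\tau\Big)^{q-1}u_s^p .$$

The event $k\le s+H_s$ depends only on round trips begun before $k$. The same is true of $X_J$ when $e_J=k$. Thus $Y_k$ is $\mathcal F_{k+1}$-measurable.

Fix a window $[o,t]$. For marked $s\in[o,t)$ put

$$H_s'=\min\{H_s,t-s\},\qquad P_s=\sum_{s<k\le t,\ k<s+M_s}v_k .$$

Since $H^q\le q\sum_{l=1}^Hl^{q-1}$ for every positive integer $H$,

$$\sum_{s\in[o,t)\text{ marked}}\tau u_s^p\big(1+\varepsilon^{-1/2}(H_s'/\tau)^q\big)\le2\sum_{k=o}^tY_k.\tag{15}$$

Take $k\in(o,t]$, so that $S_k\supseteq S_o$. If $S_k\ne S_o$, let $s\in[o,k)$ be the latest start of a stall in $S_k$. Every agent with a stall in $S_k$ has the same record at $s$ as at $k$. By convexity for the other agents, $\psi_k\ge A_s$. Hence (9b) gives

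$$m_k\ge A_s(\lambda^k)-b_k\ge m_s-u_sP_s-b_k .$$

Repeat this step from $s$ until reaching a cycle $k'\ge o$ with $S_{k'}=S_o$, and apply (9b) at $k'$. Let $\Gamma(k)$ be the possibly empty set of cycles visited after $k$. Then

$$m_k\ge\psi_o(\lambda^{k'})-R_k,\qquad R_k:=b_k+\sum_{s\in\Gamma(k)}(u_sP_s+\tau u_s^2).\tag{16}$$

If $s\in\Gamma(k)$, then every cycle in $(s,k]$ has an open stall started at or after $s$. So $s$ belongs to $\Gamma(k)$ for at most $H_s'$ values of $k$, and

$$\sum_{k=o+1}^tR_k\le\sum_{k=o+1}^tb_k+\sum_{s\in[o,t)\text{ marked}}H_s'\,(u_sP_s+\tau u_s^2).$$

Raise this inequality to the power $p/2<1$, use subadditivity, and multiply by $\tau^{1-p}$. The resulting terms are bounded as follows.

- The term containing $\sum b_k$ is at most $\varepsilon^{p/2}\le\sqrt\varepsilon$ times the left side of (11) with $\beta=2$.
- The sum $P_s$ has at most $H_s'$ terms. By Hölder's inequality and the AM–GM inequality,
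$$\tau^{1-p}(H_s'u_sP_s)^{p/2}\le\varepsilon^{-1/2}\tau(H_s'/\tau)^qu_s^p+\sqrt\varepsilon\sum_{s<k\le t,\ k<s+M_s}v_k^p .$$
Each $k$ occurs in the last sum for at most $n$ values of $s$.
- Finally, $\tau^{1-p}(H_s'\tau u_s^2)^{p/2}\le\tau u_s^p\big(1+(H_s'/\tau)^q\big)$.

Combining these bounds with (11) and (15) yields

$$\tau^{1-p}\Big(\sum_{k=o+1}^tR_k\Big)^{p/2}\le C\Big(\tau u_o^p+\sum_{k=o}^tY_k\Big).\tag{17}$$

Now take the window $[o,t]=[o_I,t_I]$. The records of the stalls in $S_o$ are fixed in this window, so $A_k\le\psi_o$. By (16), convexity and (9a),

$$A_k(\lambda^o)-m_k\le\psi_o(\lambda^o)-\psi_o(\lambda^{k'})+R_k\le2u_oD_I+R_k .$$

Summing (9c) with $\lambda=\lambda^o$ gives $\frac12D_I^2\le2(t-o)u_oD_I+\sum_kR_k$. Therefore

$$D_I^2\le16(t-o)^2u_o^2+4\sum_{k=o+1}^tR_k .$$

By (10), $o$ is marked and $t-o=H_o'$. Since $p\le q$, inequalities (15) and (17) give $X_I\le C\sum_{k=o_I}^{t_I}Y_k$. Summing over $I$,

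$$\sum_IX_I\le C\sum_{k=0}^KN_kY_k,\qquad N_k:=\#\{I:o_I\le k\le e_I\}.\tag{18}$$

**Part 4: overlapping stalls.** Put $\delta=n\alpha\varepsilon/(\alpha-1)$, and require $\delta\le1/16$. We claim that

$$\mathbb E[N_k\mid\mathcal F_{k+1}]\le4n,\qquad\mathbb E\big[\tau(H_k/\tau)^q\,\mathbb 1_{\{k\text{ marked}\}}\mid\mathcal F_k\big]\le2n\varepsilon.\tag{19}$$

A *relay from $k$* is a sequence of stalls $I_0,\dots,I_m$ such that

$$s_{I_0}\le k\le e_{I_0},\qquad k<s_{I_1}<\dots<s_{I_m},\qquad s_{I_l}<e_{I_{l-1}}\le e_{I_l}\quad(1\le l\le m).$$

There are at most $2n$ choices of $I_0$, and they are determined by $\mathcal F_{k+1}$.

Consider a relay whose last stall ends at $e$. This relay is determined by $\mathcal F_{s+1}$, where $s=\max\{k,s_{I_m}\}$. To extend it by one stall, a round trip must begin in a cycle $e-h>s$, with $h\ge1$, and have length at least $\max\{h,\tau\}$. By (4) and Markov's inequality, the conditional expected number of extensions is at most

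$$nB\sum_{h\ge1}\max\{h,\tau\}^{-\alpha}\le\frac{n\alpha}{\alpha-1}B\tau^{1-\alpha}\le\delta .$$

Given $\mathcal F_{k+1}$, the expected total number of relays is thus at most $2n/(1-\delta)\le4n$.

For the first claim it remains to show that each $I$ counted by $N_k$ is the last stall of a relay. Work backwards from $J=I$. While $s_J>k\ge o_I$, maximality of $o_I$ provides a stall that is open at $s_J$ and ends by $e_I$. Choose such a stall $J'$ with the earliest start.

We have $e_{J'}\le e_J$. This is clear when $J=I$. Otherwise, if $e_{J'}>e_J$, then $J'$ would have been chosen instead of $J$ at the preceding step. Continue with $J'$ in place of $J$. The reversed sequence is a relay from $k$, which proves the first claim.

For the second claim, let $k$ be marked and let $I_0$ be a longest stall begun at $k$. While some stall started at or after $k$ is open at the current end, append such a stall with the latest end. The starts increase strictly, since otherwise the appended stall would have been chosen earlier. This produces a relay. The process stops almost surely, and its final end $e$ satisfies $H_k\le e-k$.

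Give each relay beginning with $I_0$ the weight $x^q$, where $x=e-k>\tau$ and $e$ is its last end. An extension of length $T$ has weight at most

$$(x+T)^q\le4x^q+4T^q\,\mathbb 1_{\{T>x\}} .$$

It must start in one of fewer than $x$ cycles. Since $q\le\alpha$, the conditional expected total weight of the extensions is at most

$$4\delta x^q+4nx\,Bx^{q-\alpha}\le8\delta x^q\le\tfrac12x^q .$$

Hence $\mathbb E[H_k^q\mid\mathcal F_{k+1}]\le2M_k^q$ when $k$ is marked. Finally, (4) gives $\mathbb E[M_k^q\mathbb 1_{\{k\text{ marked}\}}\mid\mathcal F_k]\le nB\tau^{q-\alpha}$. This completes the proof of (19).

**Part 5: summability.** Let

$$\mathsf U=\mathbb E\sum_{k=0}^Ku_k^p,\qquad\mathsf X=\mathbb E\sum_IX_I,\qquad\mathsf Y=\mathbb E\sum_{k=0}^KY_k .$$

These quantities are finite, because there are finitely many contact patterns up to cycle $K$.

A marked cycle $s$ contributes at most $2\varepsilon^{-1/2}\tau(H_s/\tau)^qu_s^p$ to the last two terms of $\sum_kY_k$. Since $u_s$ is $\mathcal F_s$-measurable and $Y_k$ is $\mathcal F_{k+1}$-measurable, (18) and (19) give

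$$\mathsf Y\le C\sqrt\varepsilon\,(\mathsf U+\mathsf X),\qquad\mathsf X\le C\,\mathsf Y .$$

Inequality (11) on $[0,K]$ with $\beta=p$, together with (12) and (19), gives

$$\mathsf U\le C\big(\tau u_0^p+\Delta_0+\varepsilon\mathsf U+\mathsf X\big).$$

Choose $\varepsilon$ small enough to absorb the terms containing $\mathsf U$ and $\mathsf X$. Then, uniformly in $K$,

$$\mathsf U+\mathsf X+\mathsf Y\le C(\tau u_0^p+\Delta_0).\tag{20}$$

Monotone convergence proves statement 2). It also shows that, with $K=\infty$, the series $\sum u_k^p$, $\sum X_I$ and $\sum Y_k$ converge almost surely.

**Part 6: convergence.** Work on this event of probability one. Apply (16) and (17) to the windows $[0,t]$, in which $\psi_o=\varphi\ge\varphi_{\min}$, and let $t\to\infty$. This gives

$$\sum_{k\ge1}\max\{\varphi_{\min}-m_k,0\}<\infty.\tag{21}$$

For any minimiser $\lambda^*$ of $\varphi$ we have $A_k(\lambda^*)\le\varphi_{\min}$. By (9c) and (21), the sequence $\|\lambda^k-\lambda^*\|$ converges. In particular, $\lambda^k$ is bounded.

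The lag of a present agent is at most $\tau u_k$. The lag of an agent with an open stall $J$ is at most $\tau u_{s_J}+6D_J$. Every stall ends, so all lags tend to zero. Since also $d_k\to0$, it follows that $\nabla\varphi(\lambda^k)\to0$. Thus any cluster point $\lambda^\infty$ minimises $\varphi$. Taking $\lambda^*=\lambda^\infty$ above shows that $\lambda^k\to\lambda^\infty$.

Consequently $\mu_a^k\to\lambda^\infty$ and $g_a^k\to\nabla\varphi_a(\lambda^\infty)$. Since $\lambda^\infty$ is an optimal multiplier, these limits are the optimal consensus variables, with the signs of Part 0. Fenchel's equality gives $\mathrm{obj}^k=-A_k(0)$, which tends to $-\varphi_{\min}=\mathrm{obj}^*$. This proves statement 1).

For statement 3), the residual is $\bar z^K-\bar w^K=(\lambda^K-\lambda^0)/K=O(1/K)$. Inequality (9c) with $\lambda=0$ reads

$$\mathrm{obj}^k-\mathrm{obj}^*\le\varphi_{\min}-m_k+\tfrac12\|\lambda^{k-1}\|^2-\tfrac12\|\lambda^k\|^2 .$$

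By (21) and convexity, the objective error of the running average is at most $O(1/K)$. By the saddle point inequality, it is at least $-\langle\lambda^*,\bar z^K-\bar w^K\rangle$. ∎

**Lemma 2.** *In problem (6), let $\kappa=(Q-1)\theta$ for an integer $Q\ge4$. Suppose that $T$ has a finite moment of some positive order, that $\mathbb P(T=1)\ge\frac12$, and that $T$ takes no value in $(Q/4,6Q]$. Suppose also that $\pi=\mathbb P(T>6Q)$ satisfies*

$$\pi Q\ge8\,\mathbb E[T;T\le Q/4],\qquad300\,\pi\log Q\le1.\tag{22}$$

*Then the iteration diverges.*

*Proof:* Let $0=r_0<r_1<\cdots$ be the contacts of agent $i$, and put $T_m=r_{m+1}-r_m$ and $\xi_m=\lambda^{r_m}$. Here $w^k=0$, and the message computed at $r_m$ is $-\xi_m/(Q\theta)$. Therefore

$$\xi_{m+1}=\Big(1-\frac1Q\Big)\xi_m-\frac{T_m-1}Q\,\xi_{m-1},\qquad\xi_{-1}=1,\quad\xi_0=1-\frac1Q.\tag{23}$$

By induction, $Q^{m+1}\xi_m$ is an integer congruent to $\pm1$ modulo $Q$. Hence $|\xi_m|\ge Q^{-m-1}$.

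A round trip of length one resets the ratio $\rho=\xi_{m+1}/\xi_m$ to its initial value $1-1/Q$. Cut the sequence into blocks after each such round trip. The factors by which successive blocks multiply $\xi$ are then i.i.d. Consider one block. Let $Z$ be its factor, $b$ its number of round trips, $N$ the number longer than $6Q$, and $W$ the total length of the others.

By (23), a round trip changes the ratio $\rho$ to $\rho'=1-1/Q-(T-1)/(Q\rho)$. There are two cases.

- If $T\le Q/4$ and $|\rho|\ge\frac12$, then $|\rho'-1|\le2T/Q\le\frac12$, so $\log\rho'\ge-4T/Q$.
- If $T>6Q$ and $\rho\in[\frac12,\frac32]$, then $\rho'\le-3$.

Thus $\log|Z|\ge N-4W/Q$ whenever $N\le1$. For every block we also have $|Z|\ge Q^{-b-1}$. Together these give

$$\log|Z|\ge N-4W/Q-3b\log Q\cdot\mathbb 1_{\{N\ge2\}} .$$

Wald's identity and (22) give $\mathbb E[N-4W/Q]\ge\pi/2$. Moreover,

$$\mathbb E[b;N\ge2]\le\sum_{b\ge3}b\binom{b-1}2\pi^2\,2^{-(b-3)}=48\pi^2 .$$

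Hence $\mathbb E\log|Z|\ge\pi/2-144\pi^2\log Q>0$.

By the strong law of large numbers, $|\xi_m|$ grows at least exponentially in $m$ along the ends of the blocks. Since $T$ has a finite positive moment, the Borel–Cantelli lemma shows that $r_m$ grows at most polynomially. Therefore both $\lambda^K$ and $\bar z^K-\bar w^K=(\lambda^K-\lambda^0)/(\theta K)$ are almost surely unbounded. ∎

*Proof of Theorem 2:* For an integer $Q\ge10^5$, let $T=6Q+1$ with probability $8/Q$, and let $T=1$ otherwise. Lemma 2 applies, with $\theta/\kappa=1/(Q-1)$. This law has mean 49, which proves 2).

The same law satisfies $\mathbb E[T^\alpha]\le9\cdot7^\alpha Q^{\alpha-1}$. Taking $Q=\lfloor(B/(9\cdot7^\alpha))^{1/(\alpha-1)}\rfloor$ proves 1).

For 3), put $Q_l=10^{10l^2}$ for $l\ge1$. Let $\mathbb P(T=6Q_l+1)=100^l/Q_l$, and place the remaining mass at $T=1$. Every moment of order $\alpha\in(0,1)$ is finite. For $Q=Q_l$ we have

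$$\frac{100^l}{Q_l}\le\pi\le\frac{2\cdot100^l}{Q_l},\qquad\mathbb E[T;T\le Q/4]\le1+7\sum_{l'<l}100^{l'}\le\frac{100^l}8 .$$

So (22) holds for every $l$, and Lemma 2 gives divergence for each $\kappa=(Q_l-1)\theta$. ∎
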